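# The Phase Transition of Partial Strong Structural Controllability in Sparse Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network is partially strongly structurally controllable (PSSC) if, for almost all values of its generic weights, it is controllable for all nonzero values of its remaining, unspecified, weights. We determine how this property is lost in a large random network as the fraction $\theta$ of unspecified weights grows from $0$ (structural controllability) to $1$ (strong structural controllability, SSC). The network is a uniformly random digraph without self-loops whose prescribed degrees have finite variance, and each node has its own input with probability $\rho$. For almost every $\rho$ and all but countably many $\theta$, we compute the limiting fraction of states that can take part in an uncontrollable mode, separately for zero and nonzero eigenvalues. It is a step function of $\theta$, and its jumps are located by a minimax formula in two scalar variables. If all in-degrees are at least three, the same formula gives a sharp threshold for PSSC itself. In that case there is also a $\theta^*<1$ above which the critical density of inputs is exactly that of SSC. The results hold for real and for complex weights.

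## 1. Introduction

The weights of a large network are seldom known, so its controllability is usually judged from its graph. Structural controllability [2] asks for controllability at almost all weights, and strong structural controllability (SSC) [3] asks for it at all nonzero weights. On large graphs the two can give opposite verdicts. A vanishing fraction of driver nodes may suffice for the first [4, 5], whereas almost no network with self-loops at all nodes satisfies the second with so few drivers [6].

Zhang and Xia [1] introduced partial strong structural controllability (PSSC) to connect the two notions. Some weights are generic, and the others may take any nonzero values, possibly depending on the generic ones. They characterized PSSC for one input, and for several inputs with one unspecified entry. They also asked for a statistical count of PSSC networks. Such a count would show what lies between the two classical notions: how many weights of a typical network can be left unspecified, and is controllability lost gradually or all at once?

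**Example 1 (Motivating example).** Take a large random digraph with all in- and out-degrees equal to three, and drive a random 20% of its nodes. By the results below, it is PSSC when less than about 9.4% of its weights are unspecified. Beyond that point, an uncontrollable mode can be spread over most of the nodes. As the driver density rises towards about 26.9%, the tolerated fraction grows only to about 19%. Above that density the network is SSC, so every weight may be unspecified. □

We answer the question for sparse digraphs without self-loops, with finite degree variance and randomly placed dedicated inputs. The contributions are the following.

1) For almost every driver density, we find the limiting fraction of states that can take part in an uncontrollable mode. It is a step function of the fraction $\theta$ of unspecified weights, and the limit holds away from its jumps and from $\theta=0$ (Theorem 1).

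2) For minimum in-degree three and the same driver densities, the probability of PSSC tends to one below an explicit value $\theta_c$ and to zero above it (Theorem 2).

3) For minimum in-degree three, PSSC has the same critical driver density as SSC on a whole interval $\theta^*<\theta\le1$ (Corollary 1).

The closest earlier results concern the endpoints. Structural controllability of random networks was studied through matchings, by the cavity method in [4, 5] and rigorously in [7, 8]. SSC is decided by forcing rules [9], which on a sparse random graph act like the peeling decoder of [10]. For zero eigenvalues, our fixed-point equation is the usual equation of that decoder. The gap between peeling and full linear algebra is studied in [11].

For $0<\theta<1$ the two mechanisms interact. A matching argument shows that some coordinates of an eigenvector vanish, this removes unspecified entries from other equations, and those equations enter a new matching argument. To our knowledge, the threshold of this process has not been determined before.

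Several of our tools are borrowed. Random pinning, cavities and the counting of message configurations follow the work on sparse random matrices in [12, 13]. Lemma 2 is a planting argument in the sense of [14], and Lemma 3 is an endogeny argument in the sense of [15].

Section 2 sets up the model. Section 3 gives the general limit theorem, Section 4 the sharp threshold, and Section 5 its consequence for SSC. The proofs are collected in the appendix.

**Notations:** An event holds *whp* if its probability tends to one as $n\to\infty$. Subscripts $x,y$ denote partial derivatives, $\partial T$ is the neighbour set of $T$, and $0^0=1$. The letter $C$ denotes constants.

## 2. Problem formulation and preliminaries

### 2.1. PSSC and exposed states

Let $(\bar A,\bar B)$ be a structured pair with $n$ states and entries in $\{0,*,\times\}$. The $*$ entries are *generic*, and their values form a vector $p$. The $\times$ entries are *unspecified*. All values lie in a fixed field, either $\mathbb R$ or $\mathbb C$.

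**Definition 1 (PSSC, [1]).** The pair is PSSC if, for almost all $p$, the realization $(A,B)$ is controllable for all nonzero values of the $\times$ entries.

**Definition 2 (Exposed states).** Given $p$, let $U_0(p)$ be the set of states $i$ for which
$$q^\intercal[A-\lambda I,\ B]=0,\qquad q_i\ne0 \tag{1}$$
holds with $\lambda=0$, for some $q\in\mathbb C^n$ and some nonzero values of the $\times$ entries. Define $U_1(p)$ in the same way, allowing any $\lambda\in\mathbb C\setminus\{0\}$.

By the PBH test, PSSC means that both sets are empty for almost all $p$.

### 2.2. The random network

Let $G$ be uniform among the digraphs on $n$ nodes, without self-loops or repeated edges, that have prescribed in-degrees $k_i$ and out-degrees $l_i$. We assume the following throughout.

**Assumption 1.** The empirical law of $(k_i,l_i)$ converges, together with its second moments, to the law of a pair $(k,l)$ with $\mathbb E(k^2+l^2)<\infty$ and $c=\mathbb Ek=\mathbb El>0$.

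The entry $\bar A_{ij}$ is nonzero exactly when $j\to i$ is an edge. Independently, each edge is marked $\times$ with probability $\theta\in[0,1]$ and $*$ otherwise. Independently, each node is a *driver* with probability $\rho\in(0,1)$. Each driver contributes a column of $\bar B$ whose only nonzero entry is in the driver's row. We write $\varepsilon=1-\rho$.

### 2.3. Preliminaries

Let $\mathcal B_0$ be the bipartite graph on the rows and columns of $\bar A$, with one marked edge for each nonzero entry. Let $\mathcal B_1$ have, in addition, a *link* marked $*$ between row $i$ and column $i$ for every $i$. Links represent the term $-\lambda I$. The rows of drivers are *pinned*, and the other rows are *free*.

**Definition 3 (Forts).** Let $S$ be a set of free rows such that no column has exactly one edge into $S$. A column is *active* for $S$ if it has edges into $S$ and all of them are marked $*$. The set $S$ is

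- a *weak fort* if the active columns can be matched into $S$;
- a *strict fort* if they can be matched into $S\setminus\{v\}$ for every $v\in S$.

The name comes from zero forcing [16]. By Hall's theorem, strictness means that $|\partial T\cap S|>|T|$ for every nonempty set $T$ of active columns.

The union of weak forts $S_1,S_2$ is a weak fort: match its active columns into $S_1$ if they meet $S_1$, and into $S_2\setminus S_1$ otherwise. Hence a marked bipartite graph $H$ has a largest weak fort $S(H)$. It can only grow when columns are deleted or pins are removed.

**Proposition 1.** *For $\kappa\in\{0,1\}$ and almost all $p$, the set $U_\kappa(p)$ contains every strict fort of $\mathcal B_\kappa$ and is contained in $S(\mathcal B_\kappa)$.*

## 3. Exposed states in sparse random networks

### 3.1. The potential and its properties

Fix $\kappa\in\{0,1\}$. For $z=(x,y)\in[0,1]^2$ define
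$$
\begin{aligned}
s(z)&=\varepsilon\,\mathbb E\big[y^k\big(1-\kappa(1-x)^l\big)\big],\\
N(z)&=s(z)+\mathbb E(1-x)^l-1,\\
\Phi(z)&=N(z)+cx(1-y).
\end{aligned}\tag{2}
$$
The stationary points of the potential $\Phi$ are the fixed points of
$$F=\big(N_y/c,\ 1+N_x/c\big),\tag{3}$$
a nondecreasing map of the square into itself. Its Jacobian $J$ is nonnegative and has spectral radius
$$r(z)=\big(N_{xy}+\sqrt{N_{xx}N_{yy}}\big)/c .$$

**Definition 4.** A *trap* is a fixed point $z$ with $xy>0$ and $r(z)<1$. Its *critical fraction* $\theta(z)$ is given by
$$
\frac{\theta(z)}{1-\theta(z)}=\max\Big\{0,\ \sup_{0\le u<x}\ \inf_{0\le v<y}\ \frac{\Phi(u,v)-\Phi(x,y)}{c\,(x-u)(y-v)}\Big\}.\tag{4}
$$
The density $\rho$ is *regular* if, for both values of $\kappa$, no fixed point has $xy>0$ and $r(z)=1$.

A trap describes a set of about $s(z)n$ states at which the forcing rule stalls. Formula (4) gives the fraction of unspecified weights beyond which the generic equations cannot restart it.

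**Lemma 1.** *Almost every $\rho$ is regular. Traps are isolated, and each has $\theta(z)<1$. If $\rho$ is regular and $\eta>0$, only finitely many traps have $s(z)\ge s(0,0)+\eta$.*

### 3.2. The limit theorem

Set
$$s^+_\kappa(\theta)=\sup\big(\{s(0,0)\}\cup\{s(z): z\text{ is a trap},\ \theta(z)\le\theta\}\big).$$
Define $s^-_\kappa(\theta)$ in the same way with $\theta(z)<\theta$.

**Theorem 1.** *Let $\rho$ be regular, $\theta\in[0,1]$, $\kappa\in\{0,1\}$ and $\eta>0$. Then whp, for almost all $p$,*
$$s^-_\kappa(\theta)-\eta\ \le\ \frac{|U_\kappa(p)|}{n}\ \le\ \frac{|S(\mathcal B_\kappa)|}{n}\ \le\ s^+_\kappa(\theta)+\eta .$$
*In particular, $|U_\kappa(p)|/n$ converges in probability unless $\theta$ is one of the countably many values $\theta(z)$.*

Neither the traps nor their sizes $s(z)$ depend on $\theta$. Thus the exposed fraction changes only by jumps as the network moves from structural controllability towards SSC. The limit is the same for real and complex weights.

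**Example 2 (Erdős–Rényi digraphs).** Conditioning on the degrees shows that Theorem 1 covers independent edges of probability $c/n$. For $\kappa=0$ the fixed points satisfy
$$y=1-e^{-cx},\qquad x=\varepsilon\exp(-ce^{-cx}),\qquad s(z)=x.$$
The function $\varepsilon\exp(-ce^{-cx})$ has at most one inflection point. So for regular $\rho$ there are one or three solutions, and the traps are the smallest and the largest, $z^-$ and $z^+$. The potential increases along the curve $v=1-e^{-cu}$ up to $z^-$, which gives $\theta(z^-)=0$.

For $\theta>0$ the limit therefore takes at most two values. With $c=4$ and $\rho=0.05$, it jumps from about $0.026$ to about $0.81$ at $\theta\approx0.017$. □

The decimal values in our examples are numerical evaluations of (2)–(4). No proof depends on them.

## 4. A sharp threshold for minimum in-degree three

Nodes of low in-degree can create small obstructions. For example, an undriven node with no incoming edge is uncontrollable at all weights. Whp there are no small obstructions when all in-degrees are at least three, and Theorem 1 then decides PSSC itself.

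Define
$$\theta_c(\rho)=\inf\{\theta(z): z\text{ is a trap for }\kappa=0\text{ or }\kappa=1\},$$
with $\theta_c(\rho)=\infty$ if there is no trap.

**Theorem 2.** *Suppose that all $k_i\ge3$ and that $\rho$ is regular.*

*1) If $\theta<\theta_c(\rho)$, then whp $(\bar A,\bar B)$ is PSSC.*

*2) If $\theta>\theta_c(\rho)$, then whp it is not PSSC. Moreover, there is $\eta>0$ such that whp at least $\eta n$ states are exposed for almost all $p$.*

## 5. Implications for strong structural controllability

Let $\rho_S$ be the supremum of the densities $\rho$ for which (3) has a fixed point with $xy>0$, for at least one $\kappa$.

**Corollary 1.** *Suppose that all $k_i\ge3$. Then $0<\rho_S<1$, and there is $\theta^*<1$, depending only on the degree law, such that:*

*1) if $\rho>\rho_S$, then whp the network is SSC, and hence PSSC for every $\theta$;*

*2) if $\rho<\rho_S$ and $\theta^*<\theta\le1$, then whp it is not PSSC.*

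So a positive fraction of the weights can be generic without lowering the critical driver density at all.

**Example 3 (Example 1 continued).** Let $k=l=d\ge3$. For $\kappa=0$ the fixed points satisfy $y=1-(1-x)^{d-1}$ and $x=\varepsilon y^{d-1}$.

For $\kappa=1$, put $\alpha=\varepsilon y^d$ and $\beta=1-(1-x)^d$. Then (3) gives $xy=\alpha\beta$ and $(1-x)(1-y)=(1-\alpha)(1-\beta)$. Since $x\neq\beta$ for $0<x<1$, we get $(x,y)=(\alpha,\beta)$. Hence
$$1-\rho_S=\min_{j\in\{d-1,d\}}\ \min_{0<x\le1}\ \frac{x}{\big(1-(1-x)^j\big)^j}.$$
For $d=3$ this gives $\rho_S\approx0.269$, and (4) gives the following values.

| $\rho$ | $0.1$ | $0.2$ | just below $\rho_S$ | above $\rho_S$ |
|---|---|---|---|---|
| $\theta_c(\rho)$ | $0.039$ | $0.094$ | $0.19$ | $\infty$ |

□

## 6. Conclusions

In sparse random networks, the passage from structural to strong structural controllability occurs by jumps, and formula (4) locates them. For minimum in-degree three this gives a zero–one law for PSSC, and the critical driver density reaches that of SSC before all weights become unspecified. We have not treated the critical values themselves, self-loops, infinite degree variance, or optimally placed drivers.

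## Appendix: Proofs of the technical results

**Proof of Proposition 1.** We may assume that all coordinates of $p$ are nonzero. Let $q$ satisfy (1), and let $S$ be its support. Then $S$ avoids the drivers. The equation of column $j$ has one nonzero term for each edge from $j$ into $S$, so no column has exactly one such edge.

Suppose a set $T$ of active columns has $|Q|<|T|$, where $Q=\partial T\cap S$. Normalize one coordinate of $q_Q$ to $1$, so that $(q_Q,\lambda)$ ranges over a set of dimension at most $|Q|$. Each column of $T$ has an edge into $S$ that is not a link. It therefore imposes a nontrivial affine condition on its own generic entries. Thus $p$ lies in a complex algebraic set of codimension at least $|T|-|Q|>0$, which is a null set over either field. There are finitely many pairs $(S,T)$, so for almost all $p$ Hall's theorem makes $S$ a weak fort.

Conversely, let $S$ be a strict fort with active columns $T$, and take $\lambda=\kappa$. The nonzero entries of $(A-\lambda I)[S,T]$ are distinct indeterminates, apart from at most one $-1$ in each column. Scaling the columns by new indeterminates shows that the rank of every submatrix equals its matching number. Hence deleting any one row preserves the rank. So there is a left kernel vector with no zero coordinate, whose coordinates are rational functions over $\mathbb Q$ of the entries in $T$. Extend it by zero to a vector $q$.

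A column with two or more $\times$ edges into $S$ can be annihilated by a nonzero choice of these entries. A column with exactly one such edge also has a $*$ edge into $S$. The sum of its other terms either involves a generic entry on which $q$ does not depend, or is a single link term. That sum is nonzero for almost all $p$, so the required $\times$ value is nonzero too. □

### A.1. Node models and labellings

Pair the out-half-edges with the in-half-edges uniformly at random. Under Assumption 1, the result is simple with probability tending to a positive limit, and it is then distributed as $G$ [17, Proposition 3.3 and Theorem 3.6]. It suffices to prove our statements about forts for this pairing, counting edges with multiplicity.

We first treat bounded degrees, in a more flexible setting. In a *node model*, each of $n$ nodes has a *profile* consisting of:

- at most $\Delta$ half-edges, with a mark on each out-half-edge;
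- a row, which is free or pinned;
- a column, which is present or absent;
- possibly a link, if the column is present.

The empirical profile law converges, and there are $M\sim cn$ half-edges of each kind, with $c>0$. They are paired uniformly. An edge $j\to i$ joins column $j$, if present, to row $i$. Distances between nodes ignore directions. The *nullity* is the number of free rows minus the size of a maximum matching of columns into free rows.

We use two standard facts about pairings of bounded degree (see [18]).

- Neighbourhood statistics of fixed radius converge to those of the associated branching tree. The ball of radius $3\log\log n$ around a random node is whp a tree.
- A statistic that changes by $O(1)$ when two pairs are switched deviates from its mean by $\eta n$ with probability $\exp(-\Omega(\eta^2n))$.

A *labelling* gives each edge a bit $X$ sent from its head to its tail, and a bit $Y$ sent the other way. At a node, let $\alpha=1$ if the row is free and all incoming $Y$ equal $1$. Let $\beta=1$ if some incoming $X$ equals $1$.

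The row is *live* if $\alpha=1$ and, when there is a link, also $\beta=1$. The column is *live* if it is present and receives at least two ones, where a link counts as delivering $\alpha$. The *rules* at the node are:

- The outgoing $X$ on an edge is $1$ exactly when the row would be live with $Y=1$ on that edge.
- The outgoing $Y$ on an edge is $1$ exactly when the column is absent, or receives a one from another edge or from its link.

Give a node with the limiting profile law independent incoming bits, $X$ with mean $x$ and $Y$ with mean $y$, and compute the outgoing bits by the rules. Let $\mu_z$ be the resulting law of profile and labels. Put
$$\psi=\mathbf 1\{\text{row live}\}-\mathbf 1\{\text{column present and }\beta=1\},$$
and let $N=\mathbb E\psi$ and $s=\mathbb P(\text{row live})$. For $\mathcal B_\kappa$ these agree with (2). Define $\Phi,F,J,r$ and traps as before.

Raising an incoming $Y$ from $0$ to $1$ changes $\psi$ by the outgoing $X$ on that edge. Raising an incoming $X$ changes $\psi$ by the outgoing $Y$ minus one. Hence $F$ gives the mean outgoing bits on a random half-edge. Also, $N$ is convex in $y$.

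A present column with $\beta=1$ is either live or has exactly one edge labelled $(X,Y)=(1,0)$, and such edges occur nowhere else. So at a fixed point
$$\Phi(z)=\mathbb P(\text{row live})-\mathbb P(\text{column live}).\tag{5}$$

A *$\delta$-labelling with parameter $z$* is a labelling whose empirical node law is within $\delta$ of $\mu_z$ in total variation. Counting labels from the two ends of the edges gives $F(z)=z+O(\delta)$. Where the rules hold, the live columns are exactly the columns adjacent to live rows.

**Proof of Lemma 1.** At a fixed point with $xy=0$, no half-edge is labelled $(1,1)$ under $\mu_z$. A live row then has no in-edge and no link, so
$$s(z)\le s(0,0)\quad\text{if }xy=0.\tag{6}$$

Now let $xy>0$. Then $x\le\varepsilon$, and
$$c(1-y)=\mathbb E\big[l(1-x)^{l-1}(1-\kappa\varepsilon y^k)\big]>0,$$
so $z$ is interior. If $l\le1$ almost surely, (3) would give $y=0$ for $\kappa=0$ and $x\le\varepsilon x$ for $\kappa=1$. Hence $\mathbb P(l\ge2)>0$, and
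$$N_{xx}>0\quad\text{on }[0,1)\times[0,1].\tag{7}$$

Suppose $r(z)=1$. By (7), $I-J$ has rank one and its nonnegative left null vector $\ell$ has $\ell_1>0$. The vector $\partial F/\partial\varepsilon$ is nonnegative with first entry $x/\varepsilon$, so $\ell\cdot\partial F/\partial\varepsilon>0$. The solutions $(z,\varepsilon)$ of $F(z)=z$ therefore form a smooth curve near this point, and the point is critical for the function $\varepsilon$ on that curve. By Sard's theorem, almost every $\rho$ is regular.

Traps are isolated because $I-J$ is invertible. Taking $v=yu/x$ in (4) and using $\nabla\Phi(z)=0$ gives
$$\frac{\theta(z)}{1-\theta(z)}\le C\Big(\frac xy+\frac yx\Big),\tag{8}$$
where $C$ depends only on the degree law.

Finally, an accumulation point of traps with $s\ge s(0,0)+\eta$ would have $xy>0$ by (6), and $r\le1$. For regular $\rho$ it would be a trap that is not isolated, which is impossible. □

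To *re-pair* a labelling is to keep the labels on the half-edges and pair half-edges with equal labels uniformly.

**Lemma 2.** *For every $a>0$ there is $\delta=\delta(a,\Delta,c)>0$ with the following property. If an event has probability at most $e^{-an}$ under the re-pairing of each $\delta$-labelling, then whp it occurs for no $\delta$-labelling of the node model, whatever the parameter.*

**Proof.** Fix the number $M_{ij}$ of edges with each label $(i,j)$. The incoming bits determine the outgoing bits at all but $\delta n$ nodes. So the number of possible labellings of the half-edges is at most
$$\binom{M}{M_{10}+M_{11}}\binom{M}{M_{01}+M_{11}}\exp(o_\delta(1)n),$$
where $o_\delta(1)\to0$ as $\delta\to0$. The random pairing respects any one of them with probability $\prod M_{ij}!/M!$.

The law $(M_{ij}/M)$ is within $O(\delta)$ of a product law. By Stirling's formula, the expected number of $\delta$-labellings is thus at most $\exp(o_\delta(1)n+O(\log n))$. Multiply by $e^{-an}$ and apply Markov's inequality. □

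**Lemma 3.** *Let $z$ be a fixed point. Whp the nullity is at least $\Phi(z)n-o(n)$. If $r(z)<1$, then for every $\delta>0$ there is whp a $\delta$-labelling with parameter $z$.*

**Proof.** Start with independent bits of means $x$ and $y$ on all edges, and apply the rules simultaneously $t$ times. On the limiting tree, the bits entering a node are then still independent with means $x$ and $y$.

Let $a_e^t,b_e^t$ be the means of $X_e,Y_e$ at time $t$, conditional on the graph. On the tree these are bounded martingales in $t$, because $F(z)=z$. Hence they converge in $L^2$.

Let $P_i$ and $Q_j$ be the conditional probabilities that row $i$ and column $j$ are live at time $t$. For an edge $e$ from a present column $j$ to row $i$ with a tree neighbourhood,
$$P_i=a_e^{t+1}b_e^t,\qquad Q_j\ge a_e^tb_e^{t+1}.$$
For a link, $P_i\le Q_i$. Summing over a maximum matching shows that the number of unmatched free rows is at least
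$$\sum_i P_i-\sum_j Q_j-\sum_e\big(|a_e^{t+1}-a_e^t|+|b_e^{t+1}-b_e^t|\big)-o(n).$$
Use (5) and let $t\to\infty$ to get the first claim.

By the Efron–Stein inequality, the conditional variance of a bit at time $t$ is at most the expected number of pivotal initial bits. Averaged over the tree, that number is a row sum of $J^t$, which tends to zero if $r(z)<1$. The bits at times $t$ and $t+1$ therefore agree with probability tending to one. A large fixed $t$ gives the required labelling. □

### A.2. The structure of the largest weak fort

Write $\operatorname{loss}_H(w)$ for the number of rows that leave $S(H)$ when row $w$ is pinned.

**Lemma 4.** *Fix $0<\rho_1<\rho_2<1$. In a node model, draw $\rho'$ uniformly from $[\rho_1,\rho_2]$ and additionally pin each row independently with probability $\rho'$. One can delete $o(n)$ columns so that the resulting graph $H$ satisfies:*

*1) $\mathbb E\sum_w\operatorname{loss}_H(w)\le n/(\rho_2-\rho_1)$;*

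*2) whp the pinned model has an $o(1)$-labelling, with a random parameter, whose live rows differ from $S(H)$ in $o(n)$ rows.*

**Proof.** For a set $I$ of nodes, let $H(I)$ be obtained by deleting the columns of $I$ and of all in-neighbours of $I$. Let $v_1,v_2,\dots$ be independent uniform nodes, and put $I_h=\{v_1,\dots,v_h\}$. Fix a small $\sigma>0$, choose the integer $h$ uniformly from $[\sigma n,2\sigma n]$, and set $H=H(I_h)$.

For a fixed graph, Russo's formula gives
$$\sum_w\mathbb E\operatorname{loss}(w)\le-\frac{d}{d\rho'}\mathbb E|S|.$$
Integrating over $\rho'$ proves 1), both for $H$ and for $H^-=H(I_{h+1})$.

For an edge $e$ with tail $j$, let $H-j$ be $H$ without column $j$. Set $X_e=1$ if the head of $e$ lies in $S(H-j)$. Set $Y_e=1$ if column $j$ was absent originally, or if one of its other edges, including its link, ends in $S(H-j)$.

A *cavity* of $I$ is a half-edge outside $I$ that is paired with a half-edge of $I$. The *boundary* of an in-half-edge is its own row. The boundary of an out-half-edge consists of the rows outside $I$ adjacent to its column in the original model. A cavity is *open* if its boundary meets $S(H(I))$, or if it is an out-half-edge of an originally absent column.

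Condition on $I$, the pins, and all pairs except those between $I$ and its complement. This determines $H(I)$ and which cavities are open. The remaining pairing between $I$ and the cavities is uniform.

*Step 1: the cavities at a random node do not interact.* Let $i=v_{h+1}$ and $L=\log\log n$. With probability $1-O(\sigma)-o(1)$, node $i$ is at distance more than three from $I_h$ and its ball of radius $3L$ is a tree.

Let $S_Z$ be the largest weak fort of $H^-$ after the rows in $Z$ are pinned. We claim that the following holds whp.

(★) Let $Z$ be any set of boundary rows of the cavities at $i$, and let $w$ be in the boundary of one of these cavities. Then $S_Z\setminus S_{Z\cup\{w\}}$ has at most $L$ rows, and it misses the boundaries of the other cavities at $i$.

First take $Z=\emptyset$. Whp there are $\Theta(\sigma n)$ cavities of each kind, and those at $i$ are a uniform sample. Each row lies in $O(1)$ boundaries. By 1), the probability that a boundary row at $i$ has loss above $L$ is $O(1/(\sigma L))+o(1)$. A set of at most $L$ rows meets the boundary of another sampled cavity with probability $O(L/(\sigma n))$.

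For general $Z$, condition on the graph, the chosen nodes and $\rho'$. Forcing pins on $Z$ multiplies probabilities by at most $\rho_1^{-|Z|}$, and there are $O(1)$ sets $Z$. This proves (★).

*Step 2: the rules hold at $i$.* Assume the events of Step 1. Let $\mathcal C$ consist of the columns of $H$ that are missing from $H^-$, possibly with one omitted. We claim:

(a) Row $i$ is in $S(H^-+\mathcal C)$ exactly when it is free and every column of $\mathcal C$ adjacent to it has another neighbour in $S(H^-)$.

(b) A boundary row at $i$ that is not adjacent to $\mathcal C$ is in $S(H^-+\mathcal C)$ exactly when it is in $S(H^-)$.

Necessity in both follows from $S(H^-+\mathcal C)\subseteq S(H^-)$. Note that row $i$ is isolated in $H^-$.

If the condition in (a) fails, let $Z$ be the set of all boundary rows adjacent to $\mathcal C$. Then $S_Z\setminus\{i\}$ is a weak fort of $H^-+\mathcal C$, and (★) gives (b).

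If the condition holds, let $Z$ be the set of neighbours of the columns in $\mathcal C$ that are not adjacent to row $i$. For each other column of $\mathcal C$, choose a neighbour in $S(H^-)\setminus\{i\}$, and let $W$ be the set of chosen rows. By (★), $W\cup\{i\}\subseteq S_Z$. It suffices to match the active columns of $S_Z$ in $H^-$ while avoiding $W$. The added columns can then be matched into $W$, so that $S_Z$ is a weak fort of $H^-+\mathcal C$. This gives (a), and (★) gives (b).

Take a matching of these active columns that covers as few rows of $W$ as possible, and suppose it covers some $w\in W$. Put $Z'=Z\cup(W\setminus\{w\})$. By (★), $w\in S_{Z'}$. Let $Q$ be the set of rows reachable from $w$ inside $S_{Z'}$, where a step goes from a matched row to a neighbour of its column.

Every row of $Q$ is matched, since otherwise an alternating path would free $w$ without covering another row of $W$. The columns matched into $Q$ are active for $S_{Z'}$. Each has at least two edges into $S_{Z'}$, all ending in $Q$. Together with $Q$ they form a connected graph with a cycle, so $|Q|>L$.

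On the other hand, $Q'=Q\cap S_{Z'\cup\{w\}}$ is empty. Otherwise, consider the columns matched into $Q'$ and the column through which a path from $w$ first enters $Q'$. These are $|Q'|+1$ active columns of $S_{Z'\cup\{w\}}$ whose neighbours in that fort all lie in $Q'$, which is impossible. So pinning $w$ removes all of $Q$, contradicting (★). This proves (a) and (b).

By (b), the bits entering $i$ indicate which of its cavities are open. By (a) and (b), the outgoing bits obey the rules, and row $i$ is live exactly when it lies in $S(H)$. Since $i$ is uniform, these statements fail at $(O(\sigma)+o(1))n$ nodes in expectation.

*Step 3: the incoming bits are independent.* For an independent uniform node $i$, the expected number of rows within distance two of $i$ that lie in $S(H(I_h\cup\{i\}))$ is bounded and nondecreasing in $h$. Fix an integer $\omega$. Averaging over $h$ shows that adding $\omega$ further random nodes changes the status of one of these rows with probability $O(\omega/(\sigma n))$.

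Consequently, the bits entering any one of $v_{h+1},\dots,v_{h+\omega}$ agree, with probability $1-O(\sigma)-o(1)$, with the indicators of its open cavities for $I_{h+\omega}$. The pairing with the cavities is uniform. So these indicators are, conditionally, asymptotically independent, with means $x$ and $y$ equal to the fractions of open cavities of the two kinds.

The $\omega$ nodes are also a uniform sample from the labelled graph. Hence its empirical node law is, in expectation, within $O(\sigma+\omega^{-1/2})+o(1)$ of some $\mu_z$. Letting $\sigma\to0$ and $\omega\to\infty$ slowly proves 2). □

The next formula is known for standard bipartite models [7]. We need it in the presence of links.

**Lemma 5.** *In a node model, the nullity divided by $n$ converges in probability to $\max_x\min_y\Phi(x,y)$.*

**Proof.** *Lower bound.* Given $x_0$, choose $y_0$ with $F_2(x_0,y_0)=y_0$. The point $w=(x_0,y_0)$ satisfies $F(w)\ge w$ or $F(w)\le w$. Update its coordinates alternately by $F$. They move monotonically to a fixed point $z$. Since $\Phi_x=c(F_2-y)$ and $\Phi_y=c(F_1-x)$, the potential does not decrease on the way. Thus $\Phi(z)\ge\min_y\Phi(x_0,y)$, and Lemma 3 applies.

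*Upper bound.* Mark all edges $*$ and apply Lemma 4 with small $\rho_2$. Passing to $H$ changes the nullity by $O(\rho_2n)$ whp.

By the deficiency form of Hall's theorem, the nullity of $H$ is the maximum of $|Q|-|\partial Q|$ over sets $Q$ of free rows. An inclusion-minimal maximizer $Q$ satisfies $|\partial T\cap Q|>|T|$ for every nonempty $T\subseteq\partial Q$. It is therefore a strict fort, so $Q\subseteq S=S(H)$. The columns of $\partial S\setminus\partial Q$ can be matched into $S\setminus Q$, so $S$ is also a maximizer.

By Lemma 4 and (5), the nullity of $H$ is $\Phi(z)n+o(n)$ for an approximate fixed point $z$ of the pinned model. Convexity in $y$ gives $\Phi(z)\le\min_v\Phi(x,v)+o(1)$. Now let $\rho_2\to0$. □

### A.3. The residual graph

From now on, marks are independent and equal $\times$ with probability $\theta$.

The *residual graph* $R$ of a labelling keeps the edges labelled $(1,1)$. At a node that obeys the rules, the row is free in $R$ exactly when it is live, the column is present exactly when it is live, and a link is kept exactly when the row is live. At any other node, called *defective*, the row is free and the column is absent. Pinned rows of $R$ are isolated, and we ignore them. Every column of $R$ has at least two edges.

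Let $R_\theta$ be obtained from $R$ by deleting the columns that have a $\times$ edge in $R$. For a fixed point $z$ with $xy>0$ and for $\theta<1$, put
$$
\Gamma_\theta(u,v)=\Phi(u,v)-\Phi(z)-\frac{c\theta}{1-\theta}(x-u)(y-v),\qquad
d_\theta(z)=\max_{0\le u\le x}\ \min_{0\le v\le y}\Gamma_\theta(u,v).
$$
Taking $u=x$ shows that $d_\theta(z)\ge0$. Set $d_1(z)=0$.

**Lemma 6.** *Re-pair a sequence of $o(1)$-labellings whose parameter is a fixed point $z$ with $xy>0$. Then $R$ and $R_\theta$ are node models with edge density $cxy$, and:*

*1) the function $N^R(a,b)-N(xa,yb)$ is affine;*

*2) whp a maximum matching of $R_\theta$ misses $(d_\theta(z)+o(1))n$ columns.*

**Proof.** The $(1,1)$ half-edges are paired uniformly, and $\mu_z$ determines the limiting profiles. Part 2) is trivial for $\theta=1$, so let $\theta<1$.

Give the half-edges of a node independent second bits, $X'$ with mean $a$ and $Y'$ with mean $b$. Let $\psi'$ be the value of $\psi$ in $R_\theta$ at these bits. Let $\tilde\psi$ be its value in the original model when $Y$ is replaced by $YY'$, and $X$ is replaced by $XX'$ on $*$ edges only. Then $\mathbb E\tilde\psi=N(u,v)$, where
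$$u=\theta x+(1-\theta)xa,\qquad v=yb.$$

The row terms of $\psi'$ and $\tilde\psi$ agree. For a present column there are four cases:

- If $\beta=0$, both column terms vanish.
- If the column is live and has no $\times$ edge in $R$, the column terms agree.
- If it is live and has such an edge, they are $0$ and $-1$.
- Otherwise it has a single edge labelled $(1,0)$. The terms are $0$ and $-1$, unless that edge is marked $*$ and has $X'=0$, in which case both vanish.

The last event has probability $c(1-y)(x-u)$. Therefore
$$N^{R_\theta}(a,b)=N(u,v)-c(1-y)(x-u)+\text{const}.$$
Since $R$ does not depend on the marks, the case $\theta=0$ gives 1). Adding $cxy\,a(1-b)$ gives
$$\Phi^{R_\theta}(a,b)-\Phi^{R_\theta}(1,1)=\Gamma_\theta(u,v).$$

The value $\Phi^{R_\theta}(1,1)$ is the density of free rows minus that of columns. So Lemma 5 gives 2), with the maximum taken over $u\in[\theta x,x]$. Smaller $u$ do not change the maximum. Indeed, for $u\le\theta x$,
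$$\frac{\partial\Gamma_\theta}{\partial v}=N_y+\frac{c(\theta x-u)}{1-\theta}\ge0,$$
and $\Gamma_\theta(u,0)$ is nondecreasing in $u$. □

*Peeling* from a set of rows of $R$ means removing those rows, and then repeatedly removing a row whenever it holds the only remaining edge of some column.

Peeling can be run while the pairing is being revealed. Call an unpaired half-edge *pending* if it belongs to a removed row, or to a column whose other edges are all known to end in removed rows. Pair one pending half-edge at each step.

When a step reaches an untouched node, one incoming bit of the all-ones labelling of $R$ becomes zero. The new pending half-edges are those whose outgoing bit becomes zero as a result. The mean offspring matrix for the two kinds of half-edge is therefore the Jacobian of $F^R$ at $(1,1)$. By Lemma 6 it equals
$$\operatorname{diag}(x,y)^{-1}\,J(z)\,\operatorname{diag}(x,y).\tag{9}$$

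### A.4. The two bounds for bounded degrees

**Lemma 7 (Upper bound).** *In a node model, additionally pin each row independently with probability $\rho$, and let $0<\rho_1<\rho$. Let $\bar s$ be the supremum of $s(z)$ over pin densities in $[\rho_1,\rho]$ and their fixed points $z$ that either have $xy=0$ or are traps with $d_\theta(z)=0$. Then whp the largest weak fort has at most $\bar sn+o(n)$ rows.*

**Proof.** Suppose that, for infinitely many $n$, it has more than $(\bar s+\eta)n$ rows with probability at least $\eta$. Apply Lemma 4 with $\rho_2=\rho$, coupling the pins so that $S(H)$ contains this fort. By Markov's inequality, $\sum_w\operatorname{loss}_H(w)\le Cn$ with probability at least $1-\eta/2$.

Let $f_t(R)$ be the sum, over rows $w$, of the number of rows removed by peeling from $w$ within distance $t$. Both $f_t(R)$ and the matching number of $R_\theta$ change by $O(1)$ under a switching. By Lemma 2, whp each is within $o(n)$ of its mean under re-pairing.

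Choose outcomes on which all these events hold, for every $t$ up to a slowly growing bound. Pass to a subsequence on which the pin density and the parameter converge. The limit $z$ is a fixed point with $s(z)>\bar s$, so $xy>0$.

All but $o(n)$ columns of $R_\theta$ are active for $S(H)$ with the same edges, so they can be matched. Lemma 6 gives $d_\theta(z)=0$.

Outside $o(n)$ neighbourhoods, a row removed by peeling from $w$ also leaves $S(H)$ when $w$ is pinned. Hence $f_t(R)\le Cn+o(n)$ for each fixed $t$. By (9), the limit of $f_t(R)/n$ is at least a positive constant times $\sum_{j<t}(J^j)_{11}$.

The matrix $J$ has equal diagonal entries and real eigenvalues, so $(J^j)_{11}\ge r(z)^j/2$ for even $j$. The sums are bounded, so $r(z)<1$. Thus $z$ is a trap with $d_\theta(z)=0$, which contradicts $s(z)>\bar s$. □

**Lemma 8 (Lower bound).** *Let $z$ be a trap of a node model, and suppose that $d_{\theta_0}(z)=0$ for some $\theta_0\in[0,\theta)$. Then whp there is a strict fort with at least $s(z)n-o(n)$ rows.*

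**Proof.** Generate the marks in two rounds, the first with probability $\theta_0$. After the first round, take a $\delta$-labelling with parameter $z$ from Lemma 3. We choose constants in the order $\gamma,L,\eta,\eta',\delta$.

Steps 1 and 2 are proved under re-pairing. Their failure probabilities are exponentially small, uniformly in small $\delta$, so Lemma 2 transfers them to our labelling.

*Step 1: cores.* A *core* is a set of columns of $R$ such that every adjacent row has at least two edges to it. Its *size* is the number of its edges that are not links. We show that there is $\gamma>0$ such that, for each $\eta'>0$, no core has size between $\eta'n/3$ and $\Delta\gamma n$.

A core of size $m$ selects $m$ half-edges of each kind. At each node it selects none or at least two. There are three ways to select exactly two:

- two in-half-edges of a row;
- both out-half-edges of an unlinked column of degree two;
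- the only out-half-edge of a linked column, together with an in-half-edge of its row.

By Lemma 6, their total numbers are $ny^2N_{yy}/2$, $nx^2N_{xx}/2$ and $nxyN_{xy}$, up to $O(\delta n)$. For small $\xi,\zeta>0$, the number of selections of size $m$ is therefore at most
$$(\xi\zeta)^{-m}\exp\Big(n\Big[\tfrac12y^2N_{yy}\xi^2+\tfrac12x^2N_{xx}\zeta^2+xyN_{xy}\xi\zeta+O\big((\delta+\xi+\zeta)(\xi+\zeta)^2\big)\Big]\Big).$$

Fix $r'$ with $r(z)<r'<1$. Fix the ratio $\xi/\zeta$ so that the three quadratic terms sum to at most $r'cxy\,\xi\zeta$. Take $\xi\zeta=m/M_R$, where $M_R=(cxy+O(\delta))n$ is the number of paired edges of $R$.

The selected half-edges are paired with one another with probability $\binom{M_R}{m}^{-1}\le m!/(M_R-m)^m$. So a core of size $m\le\Delta\gamma n$ exists with probability at most
$$O(\sqrt m)\exp\big(-[1-r'-O(\delta+\sqrt\gamma)]\,m\big).$$
This proves the claim for small $\gamma$ and $\delta$.

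*Step 2: peeling.* For each small $\eta$ there is $\eta'>0$ such that peeling from any set of at most $\eta'n$ rows removes fewer than $\eta n$ rows.

The matrix (9) has spectral radius below one. So the two kinds of half-edge can be given positive weights such that the expected weight of the offspring is strictly less than that of the parent. During the first $\eta n/2$ steps, touched nodes and errors in the profile law change this expectation by $O(\eta+\delta)$.

The total pending weight thus has bounded increments and a uniformly negative drift. It starts at $O(\eta'n)$. For small $\eta'$, Azuma's inequality shows that the exploration lasts $\eta n/2$ steps with probability $\exp(-\Omega(\eta n))$. Each step removes at most one row. For small $\eta'$, a union bound over the starting sets proves the claim.

*Step 3: the second round of marks.* By Lemmas 2 and 6, $R_{\theta_0}$ whp has a matching that misses at most $\eta n$ columns. Fix such a matching. For each matched row $w$, let $\pi(w)$ be the end of another edge of its column.

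Now reveal the second round. Each matched column survives into $R_\theta$ independently, with probability at most $\nu=(1-\theta)/(1-\theta_0)<1$.

Call $w$ *long* if $w,\pi(w),\dots,\pi^{L-1}(w)$ are all matched to surviving columns. These rows are distinct unless $w$ is near a short cycle. By bounded differences, whp at most $\nu^Ln+o(n)$ rows are long. Choose $L$ so that $\nu^L<\gamma/4$, and then $\eta$ so that $(\Delta+2)^{L+1}\eta<\gamma/4$.

*Step 4: extracting the fort.* Let $K_0$ consist of the rows of $R$ at defective nodes and at their out-neighbours in the original model. Then $|K_0|=O(\delta n)$. Start with $K=K_0$, and let $S$ be the set of remaining rows of $R$. While $S$ is not a strict fort of $R$, do the following.

- If a column has exactly one edge into $S$, move the row of that edge to $K$.
- Otherwise, take a minimal nonempty set $T$ of active columns with $|\partial T\cap S|\le|T|$, and move $Q=\partial T\cap S$ to $K$. Minimality gives $|Q|=|T|$.

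At every stage, the columns used so far number $|K|-|K_0|$, and all their edges end in $K$. We show that $|K|$ stays below $\eta n$.

First suppose $\eta n\le|K|\le\gamma n$ at some stage. In the graph formed by $K$ and the used columns, repeatedly discard a row with at most one edge, together with its column if it has one. What remains is a core and its adjacent rows. By Step 1, it has fewer than $\eta'n/3$ rows and fewer than $\eta'n/3$ columns.

Counting rows minus columns shows that at most $|K_0|+\eta'n/3$ rows were discarded without a column. Reversing the order of discarding shows that peeling from these rows and the rows of the core removes all of $K$. For small $\delta$ this contradicts Step 2.

So $|K|$ could reach $\eta n$ only through one move of the second kind, from below $\eta n$ to above $\gamma n$. In that move $|Q|>\gamma n/2$. Let $T_1$ consist of the columns of $T$ with no edge into the previous $K$. They belong to $R_\theta$, all their edges end in $Q$, and $|T\setminus T_1|\le(\Delta+1)\eta n$.

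Call a row of $Q$ *exceptional* if the matching of Step 3 does not match it to $T_1$. There are at most $(\Delta+2)\eta n$ exceptional rows. The map $\pi$ sends every other row of $Q$ into $Q$. Hence each row of $Q$ is long or reaches an exceptional row in fewer than $L$ steps. A row has at most $\Delta+1$ preimages under $\pi$, so
$$|Q|\le\nu^Ln+o(n)+(\Delta+2)^{L+1}\eta n<\gamma n/2,$$
a contradiction.

The process therefore ends with a strict fort of $R$ that has at least $(s(z)-\eta-\delta)n$ rows. It avoids $K_0$, so its rows are free and have the same edges in the original model. It is a strict fort there too. □

### A.5. Proofs of the main results

**Proof of Theorem 1.** By Proposition 1, it suffices to bound weak forts from above and strict forts from below.

Call a node *large* if $k_i+l_i>\Delta$. Reveal the pairs that involve large nodes, delete these edges, and replace the large nodes by isolated pinned nodes without columns. Form two node models:

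- In the *upper model*, also delete every column that had an edge to a large node.
- In the *lower model*, instead pin every row that had an edge from a large node.

A weak fort of $\mathcal B_\kappa$, without its large rows, is a weak fort of the upper model. A strict fort of the lower model is a strict fort of $\mathcal B_\kappa$.

As $\Delta\to\infty$, the fraction of large nodes tends to zero and the edge densities tend to $c$. By dominated convergence and the second-moment assumption, the functions $N$ and $s$ of both models tend to (2) in $C^2$, uniformly in the pin density.

*Upper bound.* Apply Lemma 7 to the upper model, with the drivers as the additional pins and $\rho_1=\rho-1/\Delta$. Choose fixed points $z_\Delta$ that attain $\bar s$ up to $1/\Delta$, and pass to a subsequence with limit $z$. Then $z$ is a fixed point of (3).

If $xy=0$, use (6). Otherwise $r(z)\le1$ and $d_\theta(z)=0$ by continuity, so $z$ is a trap because $\rho$ is regular. For $\theta<1$ and each $u<x$, there is $v\le y$ with $\Gamma_\theta(u,v)\le0$. By (7), $\Phi(u,y)>\Phi(z)$, so $v<y$. Thus (4) gives $\theta(z)\le\theta$, which also holds for $\theta=1$ by Lemma 1. In all cases $s(z)\le s_\kappa^+(\theta)$.

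*Lower bound.* The free rows without edges form a strict fort of limiting density $s(0,0)$.

Now let $z$ be a trap with $\theta(z)<\theta_0<\theta$. Since $I-J$ is invertible, the lower models have traps $z_\Delta\to z$. We check that $d_{\theta_0}(z_\Delta)=0$ for large $\Delta$.

Because $r(z)<1$, there is $b>0$ with
$$N_{xx}+2(N_{xy}-c)b+N_{yy}b^2<0\quad\text{at }z.$$
Hence $\Phi(x-h,y-bh)\le\Phi(x,y)$ for $0\le h\le h_0$. For a small fixed $h_0>0$, the same holds in the lower models at $z_\Delta$ when $\Delta$ is large. This covers the values of $u$ near the upper end of their range.

For $0\le u\le x-h_0/2$, formula (4) gives $\min_v\Gamma_{\theta_0}(u,v)<0$. By compactness this persists for large $\Delta$. So $d_{\theta_0}(z_\Delta)=0$, and Lemma 8 gives strict forts of density arbitrarily close to $s(z)$. □

**Proof of Theorem 2.** At a trap, edges labelled $(1,1)$ have positive density, so $s(z)>0$. Theorem 1 then gives part 2).

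For part 1), we have $s_0^+(\theta)=s_1^+(\theta)=0$. By Theorem 1, it remains to exclude nonempty weak forts with at most $\eta n$ rows, for some fixed $\eta>0$.

Fix a set $S$ of at most $\eta n$ rows with $m$ in-half-edges. By Cauchy–Schwarz,
$$3|S|\le m\le C\sqrt{n|S|}\le C\sqrt\eta\,n.$$
If $S$ is a weak fort of $\mathcal B_0$ or $\mathcal B_1$, each node outside $S$ sends it either no edge or at least two. Let $T$ be the set of $t\le m/2$ outside nodes that send edges to $S$. The set $S\cup T$ has at most $C\sqrt{mn}$ out-half-edges.

For each $j\in T$, specify two half-edges of $S$ that are paired with $j$. Require the remaining $m-2t$ to be paired with $S\cup T$. Since $\sum_jl_j^2=O(n)$, summing over $T$ bounds the probability that $S$ is a weak fort by
$$\sum_{t\le m/2}\frac{m^{2t}}{t!}\Big(\frac Cn\Big)^{t}\Big(\frac{Cm}n\Big)^{(m-2t)/2}\le\Big(\frac{C'm}{n}\Big)^{m/2}.$$

At most $(Cn/m)^{m/3}$ sets have $|S|\le m/3$. The probability of a small nonempty weak fort is therefore at most
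$$\sum_{3\le m\le C\sqrt\eta\,n}(C''m/n)^{m/6},$$
which tends to zero for small $\eta$. Thus whp both largest weak forts are empty, and Proposition 1 gives PSSC. □

**Proof of Corollary 1.** Since $F$ is nondecreasing in $z$ and in $\varepsilon$, a fixed point with $xy>0$ exists for every $\rho<\rho_S$, for at least one $\kappa$. The largest fixed point $z$ then has $r(z)\le1$. Otherwise a nonnegative Perron vector $w$ would give $F(z+hw)\ge z+hw$ for small $h>0$, and iteration would produce a larger fixed point. So every regular $\rho<\rho_S$ has a trap, and no $\rho>\rho_S$ has one.

To see that $\rho_S>0$, take $\kappa=1$ and $\varepsilon=1$. The concave function $g(x)=F_1(x,1)\le1$ has $g(0)=0$ and $g'(0)=\mathbb E(kl)/c\ge3$. So there is $x_1\in(0,1)$ with $g(x_1)>x_1$ and $g'(x_1)<1$. Moreover,
$$1-F_2(x_1,1-h)\le hg'(x_1).$$
For small $h>0$, the map $F$ therefore strictly increases both coordinates of $(x_1,1-h)$. This persists for $\varepsilon$ near $1$, and iteration gives a fixed point with $xy>0$.

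Since $k\ge3$, every fixed point satisfies $x\le\varepsilon y^2$ and $y\le Cx+\varepsilon y$. If $xy>0$, then
$$x\le y\le Cx/\rho\qquad\text{and}\qquad\rho\le C\varepsilon.$$
The second inequality gives $\rho_S<1$. The first, with (8), gives a constant $\theta^*<1$ such that $\theta(z)\le\theta^*$ for every trap at any density $\rho\ge\rho_S/2$.

Adding drivers preserves PSSC. For $\rho>\rho_S$, apply Theorem 2 with $\theta=1$ at a regular density in $(\rho_S,\rho)$. For $\rho<\rho_S$ and $\theta>\theta^*$, apply it at a regular density between $\max\{\rho,\rho_S/2\}$ and $\rho_S$. □
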